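# Blind Spots of the Trivariate Information Coefficient: Frustration and Pairwise Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quadratic optimized trivariate information coefficient (QOTIC) scores three variables by maximizing their normalized trivariate mutual information over grids. It is immediate that its population value is zero when two of the variables are independent. We ask what else it misses, and whether merging non-adjacent bins recovers it. We obtain three results: (1) if the variables are stochastically monotone around a cycle with an odd number of decreasing links, no grid has positive trivariate mutual information, and a Gaussian triple has a positive score exactly when the product of its correlations is positive; (2) for continuous marginals, merging bins gives a positive score to every pairwise dependent triple, unless the ranks of its three pairwise dependences are $(1,1,r)$ or $(1,2,2)$, and it does so by producing an exact binary Markov chain; (3) each exceptional rank pattern is realized by a smooth density that no partition of the axes detects.

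**Keywords:** trivariate information coefficient; co-information; frustration; stochastic monotonicity; Markov chain

## 1. Introduction

A coefficient used to screen a dataset determines which relationships are discarded, so it matters when the coefficient is zero. For the maximal information coefficient (MIC) [1], the population value vanishes only under independence [2]. Liu et al. [3] extended MIC to three variables by replacing mutual information with trivariate mutual information, also called co-information [4]. This quantity can be negative, and refining a grid can either raise or lower it.

An independent pair forces the co-information to be non-positive on every grid. When all three pairs are dependent, one might expect the search over grids to find a positive value somewhere. We show that this fails for ordinary relationships. Three uniformly distributed proportions with $X+Y+Z=1$ receive the same population score as three independent variables. So does every Gaussian triple whose correlations have a negative product.

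There are two possible causes: the requirement that bins be intervals, and the co-information itself. We separate them by allowing bins to be merged, and obtain the following results.

1. **Grids.** Frustrated monotone dependence is invisible on all grids, whatever the three-way structure (Theorem 1). For Gaussian triples this is the only obstruction (Theorem 2).
2. **Merged bins.** Pairwise dependent variables with continuous marginals, whose pairwise ranks are neither $(1,1,r)$ nor $(1,2,2)$, can be dichotomized into a Markov chain with dependent ends. At most 24 intervals per variable are needed, and the co-information is then positive (Theorem 3).
3. **Sharpness.** None of the exceptional rank patterns can be removed (Theorem 4).

Section 2 reviews earlier work. Section 3 contains the definitions, theorems and proofs. Section 4 compares the two coefficients on explicit relationships, and Section 5 concludes. All results concern population values.

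## 2. Related Works

The related research falls into three groups. The first concerns grid-based coefficients. Reshef et al. introduced MIC [1] and its population version [2]. Liu et al. [3] defined the trivariate characteristic matrix, gave a search procedure for its maximum, and stated a convergence theorem for its sample version. They did not study when the limit is zero. Our proofs do not use that convergence theorem.

The second group concerns the sign of co-information. Matsuda [5] linked negative values to frustration in spin systems. Whittaker et al. [6] proved that a nonsingular Gaussian triple with one negative and two positive correlations has negative co-information. Caprioglio et al. [7] extended this to larger, weakly correlated Gaussian systems, and Van Santen et al. [8] discuss it in connection with information decomposition. These Gaussian results rest on the determinant formula for entropy, and they do not determine the sign after binning. For example, correlations $0.2, 0.7, 0.5$ give negative co-information [6], yet Theorem 2 provides a grid on which it is positive. Theorem 1 needs no Gaussian assumption and covers all grids.

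The third group supplies tools. The expression of co-information through the Kirkwood superposition approximation is known [5,9], as is the analysis of a single loop through a product of transition matrices [10]. Lemma 1 restates these ideas. Replacing a randomized rule by a deterministic one goes back to Dvoretzky, Wald and Wolfowitz [11], and we use the interval theorem of Stromquist and Woodall [12] for this purpose. Rauh et al. [13] maximize measures of shared information over functions of one variable. We are not aware of an earlier rank criterion of the kind given in Theorems 3 and 4.

## 3. Proposed Method

### 3.1. Trivariate Mutual Information on a Partition

Let $X,Y,Z$ be real random variables. Divide each axis into finitely many bins, at least two, and let $U,V,W$ be the labels of the bins containing $X,Y,Z$. Logarithms are natural unless a base is shown. The co-information is

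$$I(U;V;W)=I(U;W)-I(U;W\mid V)=I(U;V)+I(U;W)-I(U;V,W).\tag{1}$$

It is symmetric in its three arguments. A *grid* is a partition whose bins are intervals, numbered from left to right. Let $k$ denote the smallest of the three numbers of bins.

**Definition 1.** *Grid coefficient and merged coefficient*

The population value of the coefficient of [3] is

$$Q=\sup_{\text{grids}}\frac{I(U;V;W)}{\log k}.\tag{2}$$

The merged coefficient $Q_M$ is the same supremum over partitions whose bins are finite unions of intervals.

By (1) and symmetry, $|I(U;V;W)|\le\min\{H(U),H(V),H(W)\}$. This bound tends to zero when an axis has a single cut that moves to infinity. Hence $0\le Q\le Q_M\le1$.

In sums over bins, we omit bins of probability zero.

### 3.2. Frustration and Pairwise Rank

We say that $Y$ is *stochastically increasing* in $X$ if, for every upper half-line $J$, the probability $\Pr(Y\in J\mid X=x)$ is nondecreasing in $x$ on a set of full probability. *Stochastically decreasing* is defined in the same way. An independent pair may be counted as either.

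**Definition 2.** *Frustrated triple*

The triple is frustrated if $Y$ is stochastically monotone in $X$, $Z$ in $Y$, and $X$ in $Z$, with an odd number of these three links decreasing.

**Definition 3.** *Pairwise rank*

The rank $r_{XY}\in\{0,1,\dots,\infty\}$ is the supremum of the ranks of the finite matrices

$$\big[\Pr(X\le s_i,\,Y\le t_j)-\Pr(X\le s_i)\Pr(Y\le t_j)\big]_{i,j}.\tag{3}$$

The ranks $r_{YZ}$ and $r_{ZX}$ are defined likewise.

Rank zero means independence. For continuous marginals, rank one means a copula of the form $st+f(s)g(t)$ with $f,g\not\equiv0$. Both definitions depend only on the bivariate marginals.

### 3.3. Mathematical Analysis of Grids

**Theorem 1.** *If $(X,Y,Z)$ is frustrated, then $I(U;V;W)\le0$ on every grid. Consequently $Q=0$, and $I(X;Y)+I(X;Z)\le I(X;Y,Z)$.*

**Theorem 2.** *Let $(X,Y,Z)$ be jointly Gaussian with positive variances, and let $\rho=\rho_{XY}\rho_{YZ}\rho_{ZX}$ be the product of the correlations. Then $Q>0$ if and only if $\rho>0$. Moreover,*

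$$Q\le Q_M\le\log_2(1+|\rho|).\tag{4}$$

Both theorems follow from bounding the co-information by the logarithm of a trace. We then estimate the trace by counting fixed points and by using singular values.

Let $p$ denote the probability mass functions of the labels, and let $\mathbb E_0$ denote the average over cells with weights $p(u)p(v)p(w)$. Put

$$P=\frac{p(u,v,w)}{p(u)p(v)p(w)},\qquad R=\frac{p(u,v)\,p(v,w)\,p(w,u)}{[p(u)p(v)p(w)]^2},$$

$$\tau=\mathbb E_0R=\sum_{u,v,w}p(v\mid u)\,p(w\mid v)\,p(u\mid w).\tag{5}$$

**Lemma 1.** *For every partition, $I(U;V;W)=\mathbb E_0[P\log(R/P)]\le\log\tau$.*

**Proof.** The identity is the expansion of (1), with cells where $P=0$ contributing zero. Since $\mathbb E_0P=1$, Jensen's inequality gives the upper bound $\log\mathbb E_0[R\,\mathbf 1_{P>0}]\le\log\tau$. □

**Lemma 2.** *For a frustrated triple, $\tau\le1$ on every grid.*

**Proof.** The probability $\Pr(V>v\mid U=u)$ is an average of a monotone function of $x$ over the $u$-th interval. It is therefore monotone in $u$, in the same direction. For $\xi_1$ uniform on $(0,1)$, define the random map

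$$\varphi_1(u)=\min\{v:\Pr(V\le v\mid U=u)\ge\xi_1\}.$$

Each realization of $\varphi_1$ is monotone in the direction of the link from $X$ to $Y$, and $\Pr(\varphi_1(u)=v)=p(v\mid u)$. Define $\varphi_2$ and $\varphi_3$ for the other two links, using independent uniform variables.

An odd number of links are decreasing, so $\varphi=\varphi_3\circ\varphi_2\circ\varphi_1$ is nonincreasing. Such a map has at most one fixed point. By independence and (5),

$$\tau=\sum_u\Pr(\varphi(u)=u)=\mathbb E\,\#\{u:\varphi(u)=u\}\le1.\qquad\square$$

**Lemma 3.** *For a Gaussian triple as in Theorem 2 and any partition, $\tau\le k^{\log_2(1+|\rho|)}$.*

**Proof.** Standardize the variables. Let $M_1$ have entries $p(u,v)/\sqrt{p(u)p(v)}$, and define $M_2,M_3$ cyclically. Then $\tau=\operatorname{tr}(M_1M_2M_3)$.

The matrix $M_1$ represents the form $\mathbb E[f(X)g(Y)]$ on the orthonormal systems of normalized bin indicators. In the Hermite basis this form is diagonal, with entries $1,\rho_{XY},\rho_{XY}^2,\dots$. Restriction to subspaces does not increase singular values, so $s_j(M_1)\le|\rho_{XY}|^{j-1}$. The corresponding bounds hold for $M_2$ and $M_3$.

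At least one of the three matrices has rank at most $k$. The singular value inequalities of Weyl and Horn [14, Section 3.3] give

$$\tau\le\sum_js_j(M_1)s_j(M_2)s_j(M_3)\le\sum_{j=0}^{k-1}|\rho|^j.$$

This settles the case $\rho=0$. Otherwise put $\theta=\log_2(1+|\rho|)\in(0,1]$ and

$$d_j=(j+1)^\theta-j^\theta=\theta\int_0^1(j+t)^{\theta-1}\,dt.$$

The integrand is log-convex in $j$, so the Cauchy–Schwarz inequality gives $d_j^2\le d_{j-1}d_{j+1}$. Since $d_0=1$ and $d_1=|\rho|$, we obtain $d_j\ge|\rho|^j$. Summing over $j<k$ yields $\tau\le k^\theta$. □

**Proof of Theorem 1.** Lemmas 1 and 2 give $I(U;V;W)\le0$ on every grid, so $Q=0$. Along nested grids that generate the Borel sets, each mutual information in the last expression of (1) increases to its unbinned value, which may be infinite. This gives the final inequality. □

**Proof of Theorem 2.** Lemmas 1 and 3 give (4).

Standardize the variables. Given $X=x$, the law of $Y$ is $N(\rho_{XY}x,\,1-\rho_{XY}^2)$, and similarly for the other links. Thus $\rho\le0$ makes the triple frustrated, and $Q=0$.

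Suppose $\rho>0$. Reflecting an axis changes neither $Q$ nor $\rho$, so we may assume that all three correlations are positive. Take

$$U=\mathbf 1_{X>t},\qquad V=\mathbf 1_{Y>0},\qquad W=\mathbf 1_{Z>0},\qquad\varepsilon=\Pr(X>t).$$

For $N$ equal to $V$, $W$ or $(V,W)$, and with $D$ denoting relative entropy,

$$I(U;N)=\varepsilon D(p_{N\mid U=1}\Vert p_N)+(1-\varepsilon)D(p_{N\mid U=0}\Vert p_N).$$

The law $p_N$ is fixed and $p_{N\mid U=0}-p_N=O(\varepsilon)$. Relative entropy is at most the $\chi^2$ divergence, so the second term is $O(\varepsilon^2)$.

As $t\to\infty$, we have $\Pr(V=W=1\mid U=1)\to1$. By (1) and the Gaussian quadrant formula,

$$\frac{I(U;V;W)}{\varepsilon}\longrightarrow\log\big(4\Pr(Y>0,Z>0)\big)=\log\Big(1+\frac2\pi\arcsin\rho_{YZ}\Big)>0.$$

Hence $Q>0$. □

### 3.4. Mathematical Analysis of Merged Bins

**Theorem 3.** *Let $X,Y,Z$ have continuous distribution functions. Suppose that*

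$$r_{XY}\ge2,\qquad r_{YZ}\ge2,\qquad r_{ZX}\ge1,\qquad(r_{XY},r_{YZ},r_{ZX})\ne(2,2,1).\tag{6}$$

*Then there are sets $E_1,E_2,E_3$, each a union of at most 24 intervals, such that $U=\mathbf 1_{X\in E_1}$, $V=\mathbf 1_{Y\in E_2}$ and $W=\mathbf 1_{Z\in E_3}$ satisfy*

$$I(U;W\mid V)=0<I(U;W).$$

*In particular, $Q_M>0$.*

No joint density is assumed. If all three ranks are at least two, any of the variables can be made the middle of the chain.

The proof has three steps. We first find a suitable common zero of two moment forms. We then use it to construct a randomized Markov chain, and finally remove the randomization.

**Lemma 4.** *Let $A(a,b)$, $B(b,c)$, $C(c,a)$ be bilinear forms, and $T(a,b,c)$ a trilinear form, on three finite-dimensional real vector spaces. Suppose that the ranks of $A,B,C$, in this order, satisfy (6). Then there is a point $(a,b,c)$ at which*

$$T=C=0\quad\text{and}\quad AB\ne0.\tag{7}$$

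**Proof.** Suppose there is no such point. Regard $A_a=A(a,\cdot)$, $B_c=B(\cdot,c)$ and $T_{a,c}=T(a,\cdot,c)$ as linear functionals of $b$. We first note the following fact.

(∗) *If $C(c,a)=0$, $A_a\ne0$ and $B_c\ne0$, then $T_{a,c}$ is a nonzero multiple of $A_a$ or of $B_c$.*

Indeed, our supposition gives $\ker T_{a,c}\subseteq\ker A_a\cup\ker B_c$. A subspace contained in the union of two subspaces lies in one of them. Since $\ker T_{a,c}$ has codimension at most one, it equals one of these two hyperplanes.

*Case 1: $C$ has rank at least two.* The determinants of the $2\times2$ matrices $[A(a_i,b_j)]$, $[B(b_i,c_j)]$ and $[C(c_i,a_j)]$ are nonzero polynomials in six vectors, so they are simultaneously nonzero somewhere. Restricting to the planes spanned by these vectors, we may assume that all spaces have dimension two and that $A,B,C$ are nondegenerate. The supposition, and hence (∗), holds on these planes.

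Choose an invertible linear map $L$ with $C(La,a)=0$ for all $a$. For instance, rotate the coefficient vector of $C(\cdot,a)$ through a right angle. By (∗),

$$\det(T_{a,La},A_a)\cdot\det(T_{a,La},B_{La})=0\quad\text{for all }a.$$

Both factors are polynomials in $a$, so one vanishes identically. Therefore $T_{a,La}=\ell(a)N(a)$ for $a\ne0$, where $N$ is one of the invertible linear maps $a\mapsto A_a$ and $a\mapsto B_{La}$.

The function $\ell$ is continuous, and by (∗) it has no zero. It is odd, because $T_{a,La}$ is even in $a$ and $N$ is odd. This is impossible on the connected set $\mathbb R^2\setminus\{0\}$.

*Case 2: $C$ has rank one.* Write $C(c,a)=\gamma(c)\alpha(a)$. Take any $a_0\in\ker\alpha$ with $A_{a_0}\ne0$. Such a vector exists because $A$ has rank at least two.

By (∗), at each point of the dense set $\{c:B_c\ne0\}$, one of the exterior products

$$T_{a_0,c}\wedge A_{a_0},\qquad T_{a_0,c}\wedge B_c$$

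vanishes. Their squared norms are polynomials in $c$, so one of them vanishes identically.

If the first does, then $T_{a_0,c}=\gamma'(c)A_{a_0}$ for a linear functional $\gamma'$. Since $B$ has rank at least two, some $c\in\ker\gamma'$ has $B_c\ne0$. Then $T_{a_0,c}=0$, contrary to (∗). So the second product vanishes identically, and by (∗), $T_{a_0,c}$ is a nonzero multiple of $B_c$ whenever $B_c\ne0$.

Symmetrically, take any $c_0\in\ker\gamma$ with $B_{c_0}\ne0$. Then $T_{a,c_0}$ is a nonzero multiple of $A_a$ whenever $A_a\ne0$.

Evaluating at $(a_0,c_0)$ shows that $A_{a_0}$ and $B_{c_0}$ are proportional for all such $a_0$ and $c_0$. Fixing $c_0$, we see that $a\mapsto A_a$ maps the hyperplane $\ker\alpha$ into a line. Hence $A$ has rank at most two, and likewise so does $B$. The ranks are then $(2,2,1)$, which was excluded. □

We apply Lemma 4 to finite-dimensional spaces of step functions $a,b,c$ satisfying $\mathbb Ea(X)=\mathbb Eb(Y)=\mathbb Ec(Z)=0$, with

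$$\begin{aligned}A&=\mathbb E[a(X)b(Y)],&B&=\mathbb E[b(Y)c(Z)],\\C&=\mathbb E[c(Z)a(X)],&T&=\mathbb E[a(X)b(Y)c(Z)].\end{aligned}\tag{8}$$

A *randomized dichotomy* of $X$ is a two-valued function of $X$ and an auxiliary random variable. The auxiliary variables used for the three axes are independent of each other and of $(X,Y,Z)$.

**Lemma 5.** *Suppose that the forms (8) have a point satisfying (7), and that $C$ is not the zero form. Then there are randomized dichotomies $U,V,W$ of $X,Y,Z$ with $I(U;W\mid V)=0<I(U;W)$. Their conditional probabilities are constants plus functions from the given spaces.*

**Proof.** Scale the point so that $|a|,|b|,|c|\le1/2$.

Arbitrarily small changes of $(a,c)$ can give $C$ either sign. If $C(c,\cdot)$ or $C(\cdot,a)$ is nonzero, vary one argument. If both are zero, choose $a_1,c_1$ with $C(c_1,a_1)\ne0$, and use

$$C(c+\delta c_1,\,a\pm\delta a_1)=\pm\delta^2C(c_1,a_1).$$

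After such a change, $AB\ne0$ and $C/(AB)>0$, while $C/(AB)$ and $|T/(AB)|$ are as small as we wish. We may therefore assume that $|a|,|c|\le1$ and that the positive solution of

$$\lambda\mu=\frac{C}{AB},\qquad\lambda-\mu=\frac{T}{AB}\tag{9}$$

satisfies $\lambda,\mu\le1$.

Define $U,W\in\{-1,1\}$ and $V\in\{-\mu,\lambda\}$ by

$$\mathbb E[U\mid X]=a(X),\qquad\mathbb E[V\mid Y]=\lambda\mu\,b(Y),\qquad\mathbb E[W\mid Z]=c(Z).$$

These conditional means lie in the required ranges, and all three variables have mean zero. The identity $V^2=(\lambda-\mu)V+\lambda\mu$ gives $\mathbb EV^2=\lambda\mu$ and $\mathbb EV^3=\lambda\mu(\lambda-\mu)$.

Every function of $V$ is a linear combination of $1$ and $V$. Since $\mathbb E[UV]=\lambda\mu A$ and $\mathbb E[VW]=\lambda\mu B$, it follows that

$$\mathbb E[U\mid V]=AV,\qquad\mathbb E[W\mid V]=BV.$$

By (9),

$$\mathbb E[UW]=C=AB\,\mathbb EV^2,\qquad\mathbb E[UWV]=\lambda\mu T=AB\,\mathbb EV^3.$$

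Hence $\mathbb E[UW\mid V]=ABV^2=\mathbb E[U\mid V]\,\mathbb E[W\mid V]$. Uncorrelated two-valued variables are independent, so $I(U;W\mid V)=0$. Finally, $\operatorname{Cov}(U,W)=C\ne0$ gives $I(U;W)>0$. □

**Lemma 6.** *Let $X,Y,Z$ have continuous distribution functions. Let $U,V,W$ be randomized dichotomies whose conditional probabilities are step functions with at most $n$ pieces. Then there are deterministic dichotomies with the same joint law, each defined by a union of at most $4n$ intervals.*

**Proof.** We use the following theorem of Stromquist and Woodall [12]. Given $m\ge2$ atomless probability measures on a circle and $\theta\in[0,1]$, some union of at most $m-1$ arcs has measure $\theta$ for all of them. Cutting the circle shows that, for four finite atomless measures on an interval, some union of at most four subintervals carries the fraction $\theta$ of each.

Label the two values of $U$ as $0$ and $1$. Let $J$ be a piece on which $\Pr(U=1\mid X)=\theta_J$. Apply the theorem on $J$, with fraction $\theta_J$, to the four atomless measures

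$$\nu_{v,w}(E)=\Pr(X\in E,\,V=v,\,W=w).$$

Let $E_1$ be the union of the resulting sets over all pieces. Then

$$\Pr(X\in E_1,\,V=v,\,W=w)=\sum_J\theta_J\,\nu_{v,w}(J)=\Pr(U=1,\,V=v,\,W=w).$$

Thus replacing $U$ by $\mathbf 1_{X\in E_1}$ preserves the joint law. The auxiliary variables for $V$ and $W$ remain independent of each other and of $(X,Y,Z)$. The same argument therefore replaces $V$, and then $W$. □

**Proof of Theorem 3.** If $r_{ZX}\ge2$, choose a nonsingular $2\times2$ matrix of the form (3) for each pair. If $r_{ZX}=1$, choose nonsingular matrices of order one for $(Z,X)$, of order three for a pair of rank at least three, and of order two for the remaining pair. In both cases, at most five thresholds are used on each axis.

On the $x$-axis, take the span of the functions $\mathbf 1_{x\le s}-\Pr(X\le s)$ for the chosen thresholds $s$, and do the same on the other axes. These functions have at most six pieces, and the ranks of the forms $A,B,C$ in (8) satisfy (6). Lemmas 4, 5 and 6 give the required sets. By (1), $I(U;V;W)=I(U;W)>0$. □

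### 3.5. The Exceptional Ranks

**Theorem 4.** *Consider triples with continuous marginal distribution functions, and list their pairwise ranks in increasing order.*

1. *If the smallest rank is zero, then $Q_M=0$.*
2. *Each pattern $(1,1,r)$ with $1\le r\le\infty$, and the pattern $(1,2,2)$, is realized by a smooth positive density on $[0,1]^3$ with uniform marginals for which $I(U;V;W)\le0$ on all finite Borel partitions of the axes. In particular, $Q_M=0$ for these densities.*
3. *For every other pattern, $Q_M>0$.*

The examples rely on a refinement of Lemma 1. Consider densities on $[0,1]^3$ of the form

$$1+F(x,y)+G(y,z)+K(z,x)+S(x,y,z),\tag{10}$$

where each of $F,G,K,S$ has absolute value at most $1/5$ and integrates to zero in each of its arguments. The marginals are then uniform. A bar denotes the Lebesgue average over a cell of the partition.

**Lemma 7.** *Suppose that for each cell with $\bar F\bar G\bar K>0$ there is a number $m\in(0,1]$ such that*

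$$|\bar F|,|\bar G|\le\frac m3,\qquad|\bar S|\ge2\Big(\frac{|\bar F\bar G|}{m}+m|\bar K|\Big).\tag{11}$$

*Then $I(U;V;W)\le0$.*

**Proof.** On each cell,

$$P=1+\bar F+\bar G+\bar K+\bar S,\qquad R=(1+\bar F)(1+\bar G)(1+\bar K).$$

Both lie in $(0,2)$, where the second derivative of $t\log t$ is at least $1/2$. Hence

$$P\log(P/R)-P+R\ge(P-R)^2/4.$$

The zero integrals give $\mathbb E_0R=1+\mathbb E_0[\bar F\bar G\bar K]$. By the identity in Lemma 1,

$$I(U;V;W)\le\mathbb E_0\big[\bar F\bar G\bar K-(P-R)^2/4\big].\tag{12}$$

Only cells with $\bar F\bar G\bar K>0$ need checking. We have

$$P-R=\bar S-\bar F\bar G-\bar K(\bar F+\bar G+\bar F\bar G).$$

On such a cell, $|\bar F\bar G|\le|\bar F\bar G|/m$ and $|\bar F+\bar G+\bar F\bar G|\le m$. Therefore (11) gives

$$|P-R|\ge\frac{|\bar F\bar G|}{m}+m|\bar K|\ge2\sqrt{\bar F\bar G\bar K}.$$

Every term of the average (12) is thus non-positive. □

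**Proof of Theorem 4.** Part 1 follows from (1) and symmetry. For part 3, label the variables so that $r_{ZX}$ is the smallest rank, and apply Theorem 3.

For part 2, we give two constructions of the form (10). In both, the bounds and the zero integrals are immediate. Cells are product sets, so the cell average of a product of functions of different variables is the product of their averages.

*Ranks $(1,1,r)$.* Let $a(x)$, $b(y)$, $c(z)$ each be the function $t\mapsto\frac15\cos2\pi t$. Put

$$F=ab,\qquad G=bc,\qquad K=\frac15\sum_{j=1}^r2^{-j}\cos(2\pi jz)\cos(2\pi jx),\qquad S=2b\,(K+ac).$$

The bivariate densities are $1+F$, $1+G$ and $1+K$, so the ranks are $1,1,r$.

On a cell with $\bar F\bar G\bar K=\bar b^2\bar a\bar c\bar K>0$, the numbers $\bar a\bar c$ and $\bar K$ have the same sign. Take $m=|\bar b|$. Then $|\bar F|,|\bar G|\le m/5$ and

$$|\bar S|=2m\big(|\bar a\bar c|+|\bar K|\big)=2\big(|\bar F\bar G|/m+m|\bar K|\big).$$

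So (11) holds.

*Ranks $(1,2,2)$.* Let $a(x)$, $b(y)$, $c(z)$ each be the complex function $t\mapsto\frac15e^{2\pi it}$. Put

$$F=\operatorname{Re}(ab),\qquad G=\operatorname{Re}(bc),\qquad K=-\operatorname{Im}a\,\operatorname{Im}c,\qquad S=2\operatorname{Re}(abc).$$

The kernels $F$ and $G$ have rank two, and $K$ has rank one. All complex numbers $a,b,c$ satisfy

$$\operatorname{Re}b\cdot\operatorname{Re}(abc)=\operatorname{Re}(ab)\operatorname{Re}(bc)-|b|^2\operatorname{Im}a\,\operatorname{Im}c,$$

as the product formulas for cosines show. Apply this identity to the cell averages of $a,b,c$, and let $m$ be the modulus of the average of $b$. We obtain

$$m|\bar S|\ge2\,|\bar F\bar G+m^2\bar K|.$$

If $\bar F\bar G\bar K>0$, then $m>0$ and the two terms on the right have the same sign. Also $|\bar F|,|\bar G|\le m/5$, so (11) holds.

Lemma 7 now applies to every finite Borel partition in both constructions. □

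## 4. Comparisons of the Two Coefficients

Table 1 lists exact consequences of the theorems.

**Table 1.** Population scores on grids and with merged bins.

| Relationship | Pairwise ranks | $Q$ | $Q_M$ |
|---|---|---|---|
| $X=Y=Z$, uniform on $[0,1]$ | $(\infty,\infty,\infty)$ | $1$ | $1$ |
| Uniform proportions, $X+Y+Z=1$ | $(\infty,\infty,\infty)$ | $0$ | $>0$ |
| Gaussian, $\rho>0$ | $(\infty,\infty,\infty)$ | $>0$ | $>0$ |
| Gaussian, $\rho<0$ | $(\infty,\infty,\infty)$ | $0$ | $>0$ |
| Densities of Theorem 4 | $(1,1,r)$ or $(1,2,2)$ | $0$ | $0$ |
| Some pair independent | smallest rank $0$ | $0$ | $0$ |

### 4.1. Noiseless Relationships

For $X=Y=Z$, median cuts give the score one.

Now let $(X,Y,Z)$ be uniform on the triangle $x+y+z=1$, $x,y,z\ge0$. Given $X=x$, the variable $Y$ is uniform on $[0,1-x]$. By symmetry all three links are decreasing, so $Q=0$. For $s,t\in(0,1)$, the kernel in (3) equals

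$$(1-s-t)_+^2-(1-s)^2(1-t)^2.$$

For distinct values of $s$, these functions of $t$ have jumps in their second derivatives at distinct points, so they are linearly independent. The ranks are therefore infinite, and $Q_M>0$.

### 4.2. Noisy Relationships

A correlated Gaussian pair has infinite rank, because its Hermite expansion has infinitely many nonzero terms and step functions are dense in $L^2$. Thus a Gaussian triple has $Q_M>0$ exactly when $\rho\ne0$.

Stochastic monotonicity in Theorem 1 cannot be weakened to negative quadrant dependence, which means that the kernel in (3) is non-positive. Start with the density $1-(xy+yz+zx)/4$ relative to the uniform law on $[-1,1]^3$. Each pairwise kernel equals $-(1-s^2)(1-t^2)/64$.

Remove mass $\eta=1/256$ uniformly from $[0,1/2]^3$, and spread it uniformly on the diagonal of that cube. The kernels change only on $[0,1/2]^2$, where they were at most $-9/1024$, and they change by at most $\eta$. They therefore remain non-positive.

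The entropy of a two-component mixture differs from the weighted mean of the two entropies by at most $\log2$. On the grid with $n$ equal bins per axis, any $d$ of the three labels thus have joint entropy $[(1-\eta)d+\eta]\log n+O(1)$. Hence $I(U;V;W)=\eta\log n+O(1)$, and $Q\ge\eta>0$.

## 5. Conclusions and Future Works

Maximizing co-information over grids misses every frustrated triple, and no improvement of the grid search can change this population value. For continuous marginals, merging bins detects every pairwise dependent triple outside the rank patterns $(1,1,r)$ and $(1,2,2)$. Each of these patterns contains a smooth distribution that no partition of the axes detects.

The results have limitations. The list of exceptional ranks is exact, but we do not classify the individual distributions within those ranks, nor all non-Gaussian zeros of $Q$. The positive value in Theorem 3 may be small, and by (4) it must be small for weakly correlated Gaussians. Quantitative lower bounds for $Q_M$ and an efficient search over merged bins remain to be developed.

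## References

1. Reshef, D.N.; Reshef, Y.A.; Finucane, H.K.; et al. Detecting novel associations in large data sets. *Science* **2011**, *334*, 1518–1524.
2. Reshef, Y.A.; Reshef, D.N.; Finucane, H.K.; Sabeti, P.C.; Mitzenmacher, M. Measuring dependence powerfully and equitably. *J. Mach. Learn. Res.* **2016**, *17*, 1–63.
3. Liu, C.; Wang, S.; Yuan, H.; Dang, Y.; Liu, X. Detecting trivariate associations in high-dimensional datasets. *Sensors* **2022**, *22*, 2806.
4. McGill, W.J. Multivariate information transmission. *Psychometrika* **1954**, *19*, 97–116.
5. Matsuda, H. Physical nature of higher-order mutual information: Intrinsic correlations and frustration. *Phys. Rev. E* **2000**, *62*, 3096–3102.
6. Whittaker, J.; Martin, F.; Xiang, Y. Synergy, suppression and immorality: Forward differences of the entropy function. *arXiv* **2015**, arXiv:1501.04368.
7. Caprioglio, E.; Mediano, P.A.M.; Berthouze, L. Synergistic motifs in Gaussian systems. *arXiv* **2025**, arXiv:2505.24686.
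8. Van Santen, N.; Rosseel, Y.; Marinazzo, D. Between Hi-Fi and MMI: The overlap of redundancy and synergy in partial information decomposition. *arXiv* **2026**, arXiv:2611.08131.
9. Jakulin, A.; Bratko, I. Testing the significance of attribute interactions. In *Proceedings of the 21st International Conference on Machine Learning*, 2004.
10. Weiss, Y. Correctness of local probability propagation in graphical models with loops. *Neural Comput.* **2000**, *12*, 1–41.
11. Dvoretzky, A.; Wald, A.; Wolfowitz, J. Relations among certain ranges of vector measures. *Pac. J. Math.* **1951**, *1*, 59–74.
12. Stromquist, W.; Woodall, D.R. Sets on which several measures agree. *J. Math. Anal. Appl.* **1985**, *108*, 241–248.
13. Rauh, J.; Banerjee, P.K.; Olbrich, E.; Jost, J.; Bertschinger, N. On extractable shared information. *Entropy* **2017**, *19*, 328.
14. Horn, R.A.; Johnson, C.R. *Topics in Matrix Analysis*; Cambridge University Press: Cambridge, UK, 1991.
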